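# Determinantal Minimax Selection: Instance-Optimal Data Selection for Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the gradients of a pre-trained model on a data pool, which $n$ examples should be labeled for finetuning? For linearized finetuning with squared loss, we characterize the best achievable risk on each individual pool and attain it in polynomial time.

(i) A convex program lower bounds the risk of every label-free selection followed by linear training. Adaptive selection and nonlinear training together gain at most a factor $13$.

(ii) A randomized rounding of the program, **D**eterminantal **M**inimax **S**election (DMS), attains its value within a factor $1+O(\epsilon)$ once $n\ge\kappa/\epsilon^2+1/\epsilon$. Here $\kappa$ is the signal-to-noise ratio of a single example, and nothing is assumed about the dimension or the spectrum. For smaller budgets the factor is $O(1+\kappa/n)$, which is optimal in order unless $\mathrm P=\mathrm{NP}$.

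The results extend to linearization error and to vector-valued labels, and they survive gradient sketching. As an application, we find the best and worst scaling laws of optimal selection under power-law spectra. Selection can improve the exponent of uniform sampling by a factor $3/2$, and never by more.

## 1 Introduction

Finetuning often starts from a large pool of candidate examples and a small budget for labels. Gradient-based methods choose examples from the geometry of the pre-trained model's gradients [1, 2]. Dong, Phan, Pan and Lei [1] analyzed this problem as a tradeoff between variance and bias. They aim at a rate $O(\bar r/n)$ when the gradients have a low intrinsic dimension $\bar r$. Their guarantee is conditional on a moment inequality for the selected set, which their algorithm pursues through a heuristic relaxation.

Even an unconditional rate of this kind would leave the main question open. Uniform sampling often achieves the same rate, while on other pools a good selection does polynomially better. A satisfactory guarantee should compare with the best selection for the pool at hand:

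> *Can an efficient method compete with every other way of spending $n$ labels, on every pool?*

**The optimal risk is the value of a convex program.** We answer this question for the worst-case risk over a ball of finetuning parameters. A program over fractional selections lower bounds the risk of all procedures, up to a universal constant. This includes procedures that choose each example after seeing the earlier labels.

The difficulty is to turn a fractional selection into $n$ actual examples. Known near-lossless roundings need $n$ to exceed the dimension or the effective dimension of the data, which can fail at every budget in finetuning. Hence a second question:

> *Can a fractional selection be rounded at a cost independent of the dimension?*

**Randomization removes the dimension.** For a fixed coreset the answer is no, and the best fixed coreset is NP-hard to approximate within a factor of order $\kappa$. For a random coreset, duality reduces the task to one Gaussian prior of trace one at a time. Such a prior can put substantial energy in only a few directions. We show that a determinantal sample pays one extra example for each of those directions. This gives an efficient random coreset that is asymptotically at least as good as the best fixed one.

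Our contributions are the following.

- We give a lower bound for every pool, target and budget, valid against adaptive and nonlinear procedures (Theorem 2.1).
- We give a polynomial-time selection that matches it (Theorem 3.1), also with linearization error or vector-valued labels (Theorem 3.4). Its factor $O(1+\kappa/n)$ is optimal in order (Theorem 4.2).
- We show that one gradient sketch preserves the risks of all linear procedures simultaneously (Theorem 3.3).
- We determine how far selection can change a scaling law (Corollary 4.1).

### 1.1 Related Works

**Optimal experimental design.** In dimension $r$, the A- and V-criteria can be approximated within $1+\epsilon$ when $n\gtrsim r/\epsilon$ [4, 5, 6]; see also [3]. Dereziński, Liang and Mahoney [7] replace $r$ by an effective dimension for a given Gaussian prior, using regularized determinantal sampling. This is the closest algorithmic work. Camilleri, Katz-Samuels and Jamieson [8] avoid rounding by importance sampling. Their method is dimension-free, but it adds the squared signal bound to the noise variance, a factor of order $1+\kappa$. We reduce this loss to $1+o(1)$ and compare with all procedures.

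**Minimax estimation and robust design.** Pathak, Wainwright and Xiao [9] characterize the minimax risk over ellipsoids for a *given* random design. We optimize over designs, including adaptive ones. Without linearization error, our program is the classical approximate design problem for minimax linear estimation [10, 11]. Design under square-integrable model error goes back to Huber [12], and randomized designs for it are studied in [13]. Active regression [14, 15] gives guarantees for arbitrary labels with budgets at least the dimension.

**Data pruning.** Scaling laws and exact asymptotics for specific data models appear in [16, 17]. A different problem, in which the selector sees all labels, is studied in [18]; see also [19]. In our model every label that is read counts toward the budget.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Singular values $s_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order and padded with zeros. We set $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The set of positive semidefinite matrices of trace one is $\mathcal P$. Throughout, $0<\epsilon\le1/10$, and implicit constants are universal unless stated otherwise.

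## 2 Data Selection for Finetuning

**Finetuning.** Let $G\in\mathbb R^{N\times r}$ have as rows the gradients $g_i$ of the pre-trained model on the pool, and let $\Sigma=G^\top G/N$. Let $y\in\mathbb R^N$ be the labels minus the pre-trained predictions. We use the linearized model of [1] and also allow a linearization error of root mean square up to $\delta$.

**Assumption 2.1 (Ground truth).** Let $\sigma,\delta\ge0$ be known and not both zero, and put $\tau=\delta\sqrt N$. Then
$$y=G\theta+\tau\omega+z=A\xi+z,\qquad A=[G,\ \tau I_N],\qquad \xi=(\theta,\omega),\qquad \|\xi\|\le1,$$
where $z\sim\mathcal N(0,\sigma^2I_N)$. When $\delta=0$ we drop $\omega$.

The upper bounds only use $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq\sigma^2I$. The signal-to-noise ratio is $\kappa=\max_i\|g_i\|^2/\sigma^2$.

The goal is to estimate $T\theta=\bar T\xi$ in squared norm, where $T\in\mathbb R^{p\times r}$ is nonzero and $\bar T=[T,0]$. The choice $T^\top T=\Sigma$ gives the excess risk of [1]. Taking the rows of $T$ to be gradients on a separate task gives targeted selection as in [2].

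**Data selection.** A *procedure* with budget $n\le N$ reads at most $n$ entries of $y$ and returns an estimate $\hat a$. It may be randomized, adaptive and computationally unbounded. The optimal risk is
$$R^*(n)=\inf_{\text{procedures}}\ \sup_{\|\xi\|\le1}\mathbb E\|\hat a-\bar T\xi\|^2 .$$

A *linear procedure* returns $My$, where $M$ is a random matrix that is independent of $y$ and has at most $n$ nonzero columns. This covers any label-free selection followed by weighted or unweighted ridge regression, gradient descent or SGD on the linearized model, with preset hyperparameters. Its risk is
$$R(M)=\|\mathbb E\,\mathcal E(M)\|,\qquad \mathcal E(M)=(\bar T-MA)^\top(\bar T-MA)+\sigma^2\|M\|_F^2\,I .$$
Let $R_{\rm lin}(n)$ be the infimum of $R(M)$. A deterministic $M$ is called a *fixed coreset*.

### 2.1 Fractional Selection: A Convex Variance-Bias Tradeoff

Take inclusion probabilities $w\in[0,1]^N$ and a matrix $\bar M\in\mathbb R^{p\times N}$ with columns $m_i$, where $m_i=0$ if $w_i=0$. Put $q_i=\|m_i\|^2/w_i$, with $0/0=0$. Define
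$$\Phi(\nu)=\min_{\bar M,\ \sum_iw_i\le\nu}\ \underbrace{\max\Big\{\|\bar T-\bar MA\|^2,\ \tau^2\max_iq_i\Big\}}_{\textbf{bias }\beta}+\underbrace{\sigma^2\sum_iq_i}_{\textbf{variance }v}.\tag{1}$$
This is a semidefinite program. The term $\tau^2\max_iq_i$ accounts for a linearization error concentrated on one example. Rescaling $w$ shows that
$$\Phi(\nu)\le(n/\nu)\,\Phi(n)\qquad(0<\nu\le n).\tag{2}$$

For $\delta=0$, the program has a simple dual. For $Y\in\mathbb R^{r\times p}$, let
$$f(Y,w)=2\operatorname{tr}(TY)-\|Y\|_*^2-\sigma^{-2}\sum_iw_i\|Y^\top g_i\|^2 .\tag{3}$$
Write $\|X\|^2=\max_Y\{2\operatorname{tr}(XY)-\|Y\|_*^2\}$ and minimize over each $m_i$. By Fenchel duality, the value of (1) at a fixed $w$ is $\max_Yf(Y,w)$. Hence $\Phi(n)=\max_Y\min_wf(Y,w)$, and the inner minimum picks the $n$ largest scores $\|Y^\top g_i\|$.

### 2.2 Arbitrary Procedures: Adaptivity Gains Only a Constant

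For $\Omega\succeq0$, let $V(\Omega,S)$ be the Bayes risk of estimating $\bar T\xi$ from $y_S$ when $\xi\sim\mathcal N(0,\Omega)$.

**Theorem 2.1 (Main result I: lower bound (Appendix A)).** For all $G,T,\sigma,\delta$ and $n$,
$$\Phi(n)\le R_{\rm lin}(n)=\max_{\Omega\in\mathcal P}\min_{|S|\le n}V(\Omega,S),\qquad \tfrac1{13}R_{\rm lin}(n)\le R^*(n)\le R_{\rm lin}(n).$$
If some maximizer satisfies $\|\Omega\|\le\rho$, then $13$ can be replaced by a function of $\rho$ alone that tends to $1$ as $\rho\to0$.

So label-free selection loses at most a constant factor on every pool. It loses nothing asymptotically when the least favorable prior is spread over many directions.

**Remark 2.1 (Randomization is necessary).** Let $\delta=0$ and $g_i=e_0/\sqrt n+e_i$, and let the target be $\theta_0$. A fixed $S$ of size $n$ cannot distinguish the unit vectors $\pm(e_0-\mathbf 1_S/\sqrt n)/\sqrt2$, so its risk is at least $1/2$. For uniformly random $S$, the estimate $n^{-1/2}\sum_{i\in S}y_i$ has risk at most $\sigma^2+(n+1)/N$. For large $N$, this is a gap of order $\kappa$ at every budget.

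## 3 Determinantal Minimax Selection

### 3.1 Round the Selection via Determinantal Sampling

The cost of rounding depends on how much signal remains after $k$ directions are set aside:
$$\eta_k=\sup\Big\{\lambda_{k+1}\big(G^\top\operatorname{diag}(q)\,G\big):\ q\ge0,\ \ \sigma^2\textstyle\sum_iq_i\le1,\ \ \tau^2\max_iq_i\le1\Big\}.$$
For an orthogonal projector $P$ on $\mathbb R^r$, put $\kappa_P=\max_i\|(I-P)g_i\|^2/\sigma^2$. If $P$ has rank $k_0\le k$, then
$$\eta_k\le\min\Big\{\frac{\kappa}{k+1},\ \ \frac{\kappa_P}{k-k_0+1},\ \ \frac{\lambda_{k+1}(\Sigma)}{\delta^2}\Big\}.\tag{4}$$
Indeed, with $Q=\operatorname{diag}(q)$, we have $s_{k+1}(Q^{1/2}G)^2\le\|Q^{1/2}G(I-P)\|_F^2/(k-k_0+1)$. This gives the first two bounds, and $Q\preceq\tau^{-2}I$ gives the third.

---

**Algorithm 3.1: Determinantal Minimax Selection (DMS)**

**Input:** $G,T,\sigma,\delta,\epsilon$, a budget $n$, and an integer $0\le k<n-1$. Let $d$ be the dimension of $\xi$.

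1. Solve (1) with $\nu=n-k-1$. Multiply $w$ by $1-\epsilon$, update $q$ and $v$, and discard the examples with $w_i=0$.
2. Let $Q=\operatorname{diag}(q)$, and let $P$ project onto the top $k$ eigenvectors of $G^\top QG$. Set
$$E=\bar T-\bar MA,\qquad A_1=[G(I-P),\ \tau I],\qquad U=\|E^\top E+A_1^\top QA_1\|+v .$$
3. Set $h=\epsilon^2/(2dU)$. For $j=1,\dots,J=\lceil2d\log(2d)/\epsilon^3\rceil$:
   - (a) Let $\Omega'_j\in\mathcal P$ be proportional to $\exp\big(h\sum_{l<j}\mathcal E(M_l)\big)$, and let $\Omega_j=(1-\epsilon)\Omega_j'+\epsilon I/d$.
   - (b) Set $K=A\Omega_jA^\top+\sigma^2I$, $B=A_1\Omega_jA_1^\top+\sigma^2I$ and $t_i=w_i/((1-w_i)B_{ii})$.
   - (c) Draw an $n$-set $S_j$ with probability proportional to $\det(K_{S,S})\prod_{i\in S}t_i$. Repeat until $V(\Omega_j,S_j)\le(1+\epsilon)U$. If at most $n$ examples remain, take them all.
   - (d) Let $M_jy$ be the posterior mean of $\bar T\xi$ given $y_{S_j}$ under the prior $\mathcal N(0,\Omega_j)$.

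**Output:** $(S_j,M_j)$ for a uniformly random $j$.

---

**Theorem 3.1 (Main result II: instance optimality (Appendix B.2)).** DMS reads no labels during selection. It solves one semidefinite program and then takes expected time polynomial in $N,r,p$ and $1/\epsilon$.

(a) Its risk is at most
$$(1+O(\epsilon))\,\frac{n}{n-k-1}\,\big(1+\eta_k+\mathbf 1_{\{\delta>0\}}\big)\,\Phi(n).$$

(b) If $n>2k+1$, a variant with the same running time has, for every $\delta$, risk at most
$$(1+O(\epsilon))\,\frac{n}{n-2k-1}\,(1+\eta_k)\,\Phi(n)+s_{k+1}(T)^2 .$$

Following [1], let $\bar r$ be the least positive integer with $\sum_{j>\bar r}\lambda_j(\Sigma)\le\operatorname{tr}(\Sigma)/N$.

**Corollary 3.2 (Sufficient budgets (Appendix B.2)).** For all pools, targets and $n\ge2$, DMS achieves risk $O(1+\kappa/n)\,R^*(n)$. It achieves risk at most
$$(1+O(\epsilon))\,\Phi(n)\ \le\ (1+O(\epsilon))\,R_{\rm lin}(n)\ \le\ (13+O(\epsilon))\,R^*(n)$$
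under any one of the following conditions.

1. **Arbitrary spectrum:** $\delta=0$ and $n\ge\kappa/\epsilon^2+1/\epsilon$.
2. **Low intrinsic dimension:** $\delta=0$ and $n\ge\bar r/\epsilon+\operatorname{tr}(\Sigma)/(\sigma\epsilon)^2$.
3. **Linearization error, any noise level:** $T^\top T=\Sigma$, and $n\ge(k+1)/\epsilon$ for some $k$ with $\lambda_{k+1}(\Sigma)\le\epsilon\min\{\delta^2,\lambda_1(\Sigma)\}$.

**Remark 3.1 (The finetuning step).** When $\delta=0$, the estimate is $T\hat\theta$, where
$$\hat\theta=\arg\min_\theta\ \|G_{S_j}\theta-y_{S_j}\|^2+\sigma^2\,\theta^\top\Omega_j^{-1}\theta .$$
The selected examples are distinct and the loss is unweighted. The quadratic penalty is computed from the unlabeled pool and is in general not isotropic.

### 3.2 Remove the Parameter Dimension via Gradient Sketching

Let $\Gamma\in\mathbb R^{r\times m}$ have independent $\mathcal N(0,1/m)$ entries. Let $\widetilde R(M)$ be the risk of $M$ on the instance where $(G,T)$ is replaced by $(G\Gamma,T\Gamma)$.

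**Theorem 3.3 (Main result III: sketching (Appendix B.3)).** There is a universal constant $C$ such that the following holds. Suppose that, for some orthogonal projector $P$,
$$m\ge\frac C{\epsilon^2}\left(\operatorname{rank}P+\frac{\|T(I-P)\|_F^2}{\Phi(n)}+\min\Big\{\frac{\|G(I-P)\|_F^2}{\sigma^2+\tau^2},\ n\kappa_P\log(2N)\Big\}\right).$$
Then, with probability at least $0.9$, every linear procedure with budget $n$ and finite risk satisfies
$$(1-\epsilon)^2R(M)\le\widetilde R(M)\le(1+\epsilon)^2R(M).$$
When $\delta=0$ and $T^\top T=\Sigma$, it suffices that $m\gtrsim\epsilon^{-2}(\bar r+\operatorname{tr}(\Sigma)/\sigma^2)$.

The projector $P$ need not be known. The bound is uniform, so it applies to procedures computed from the sketch. In particular, DMS run on the sketch has true risk $(1+O(\epsilon))R_{\rm lin}(n)$ in both of the following cases.

- If $n\ge m/\epsilon$, use Theorem 3.1(b) with $k=m$. Both $\eta_k$ and $s_{k+1}(T\Gamma)$ vanish on the sketch.
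- Under condition 1 of Corollary 3.2, also take $m\gtrsim\log(2N)$. With probability $0.9$ the sketch at most doubles $\kappa$, so Theorem 3.1(a) applies.

In the regime of [1], where $\operatorname{tr}\Sigma\asymp\bar r$ and $\sigma\asymp1$, a sketch of width $O(\bar r)$ therefore suffices for instance optimality up to a constant.

**Remark 3.2 (Computational efficiency (Appendix B.4)).** After sketching, the running time does not depend on $r$. For $\delta=0$ it can be made linear in the pool size, namely $N\cdot\operatorname{poly}(m,n,\kappa,1/\epsilon)$, given the $m\times m$ matrix $(T\Gamma)^\top T\Gamma$.

### 3.3 Select Examples with Vector-Valued Labels

In multi-class or sequence tasks, example $i$ has a Jacobian $G_i$ with several rows, and selecting it reveals $y_i=G_i\theta+z_i$. Let $\delta=0$ and $\kappa=\max_i\|G_i\|^2/\sigma^2$. In (1), replace $\|m_i\|^2$ by $\|\bar M_i\|_F^2$, where $\bar M_i$ is the block of columns for example $i$.

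**Theorem 3.4 (Vector-valued labels (Appendix B.5)).** Theorem 2.1 holds in this setting. If $n\ge(1+\kappa)/\epsilon^3$, a linear procedure with budget $n$ and risk $(1+O(\epsilon))\Phi(n)$ can be computed in expected polynomial time.

The required budget has no further dependence on the number of outputs per example.

## 4 Scaling Laws and Computational Limits

### 4.1 Power-Law Spectra

**Corollary 4.1 (Range of scaling laws (Appendix C.1)).** Let $\delta=0$, $\sigma=1$, $\|g_i\|\le1$, $T^\top T=\Sigma$ and $n\ge2$. Suppose $\lambda_j(\Sigma)\asymp j^{-\gamma}$ for $j\le n$, where $\gamma>1$. With constants depending only on this decay assumption,
$$\psi_\gamma(n)\lesssim R^*(n)\lesssim n^{-\gamma/(\gamma+1)},\qquad
\psi_\gamma(n)=\begin{cases}n^{-\gamma/2}&\gamma<2,\\ n^{-1}\log^2n&\gamma=2,\\ n^{-1}&\gamma>2.\end{cases}$$

1. Uniform sampling followed by any linear rule has risk $\gtrsim n^{-\gamma/(\gamma+1)}$ on every such pool.
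2. Suppose $\max_ig_i^\top\Sigma_k^\dagger g_i\lesssim k$, where $\Sigma_k$ is the rank-$k$ truncation of $\Sigma$ and $k\asymp n^{1/(\gamma+1)}$. Then every procedure has risk $\gtrsim n^{-\gamma/(\gamma+1)}$.
3. Large pools of repeated orthonormal gradients have $R^*(n)\asymp\psi_\gamma(n)$.

DMS attains $R^*(n)$ up to a constant on all these pools. The ratio of the two extreme exponents is $\min\{1,\gamma/2\}(\gamma+1)/\gamma$. Its maximum is $3/2$, reached at $\gamma=2$.

### 4.2 Hardness at Small Budgets

**Theorem 4.2 (Optimality of the approximation factor (Appendix C.2)).** There is a constant $c>0$ with the following property. Let $\kappa=\kappa(n)\ge1$ be rational, polynomially bounded and efficiently computable. Even when $\delta=0$ and $T^\top T$ is a multiple of $\Sigma$, it is NP-hard

1. to approximate $R_{\rm lin}(n)$ within a factor $c\kappa/n$, and
2. to approximate the risk of the best fixed coreset within a factor $c\kappa$,

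whenever these factors exceed one.

Together with Corollary 3.2, this shows that the best polynomial-time approximation factor is $\Theta(1+\kappa/n)$, unless $\mathrm P=\mathrm{NP}$. For $1\ll\kappa\ll n$, fixed coresets remain hard to approximate, while DMS is asymptotically at least as good as all of them.

## 5 Discussion, Limitations, and Future Directions

For linearized finetuning with squared loss, one convex program determines the value of data selection on each pool. Determinantal rounding attains that value once the budget is large compared with the signal-to-noise ratio or with an intrinsic dimension.

The results have several limits. The factor $1+o(1)$ is against linear procedures. Against all procedures we prove $13+o(1)$ in general, and this constant is not optimized. DMS needs to know $\sigma$, $\delta$ and the parameter radius. Its running time is a large polynomial, and we have not tested it empirically. Nonlinearity of the network enters only through $\delta$. Instance-optimal selection for cross-entropy loss, or under low-rank constraints on the update, is left open.

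## Appendix A. Proofs for Section 2

Least favorable Gaussian priors and their truncation are established tools [9, 20, 21]. We apply them conditionally on the transcript of an adaptive procedure.

*Proof of Theorem 2.1.*

**The relaxation.** Given a linear procedure $M$ of finite risk, let $\bar M=\mathbb EM$. Let $w_i$ be the probability that $Me_i\ne0$. Then $\sum_iw_i\le n$, and Cauchy–Schwarz gives $q_i\le\mathbb E\|Me_i\|^2$. Hence $v\le\sigma^2\mathbb E\|M\|_F^2$.

By Jensen's inequality, the matrix $\mathbb E(\bar T-MA)^\top(\bar T-MA)$ dominates $(\bar T-\bar MA)^\top(\bar T-\bar MA)$. Its diagonal entry at $\omega_i$ is $\tau^2\mathbb E\|Me_i\|^2\ge\tau^2q_i$. So its norm is at least $\beta$, and $R(M)\ge\beta+v\ge\Phi(n)$.

**Duality.** The set of matrices $\mathbb E\mathcal E(M)$ is convex, and $\mathcal P$ is convex and compact. Sion's minimax theorem gives
$$R_{\rm lin}(n)=\max_{\Omega\in\mathcal P}\ \inf_M\ \mathbb E\langle\Omega,\mathcal E(M)\rangle=\max_{\Omega\in\mathcal P}\ \min_{|S|\le n}V(\Omega,S).$$
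The last equality holds because Gaussian posterior means are linear.

**Arbitrary procedures.** Let $x(s)$ be the $s$-quantile of $|\mathcal N(0,1)|$, and put $H(u)=\int_0^ux(s)^2\,ds$. Then $H$ is convex, $H(0)=0$ and $H(1)=1$. Since $x(s)\ge s\sqrt{\pi/2}$, we have $H(u)\ge\pi u^3/6$.

For a Gaussian vector $X$, a fixed vector $a$ and an event $\mathcal A$,
$$\mathbb E\big[\|X-a\|^2\mathbf 1_{\mathcal A}\big]\ge H(\mathbb P(\mathcal A))\,\operatorname{tr}\operatorname{Cov}(X).\tag{5}$$
This follows coordinatewise, since the $s$-quantile of $|X_j-a_j|$ is at least $x(s)\sqrt{\operatorname{Var}X_j}$.

Let $\Omega$ be a maximizer and let $b>1$. Draw $\xi\sim\mathcal N(0,\Omega/b)$, and set $\mathcal A=\{\|\xi\|\le1\}$ and $u=\mathbb P(\mathcal A)$. Run any procedure with worst-case risk $R$, and condition on its internal randomness and its transcript $(S,y_S)$.

Given the internal randomness, the event that $S$ is queried depends only on $y_S$. So the conditional law of $\bar T\xi$ is the usual Gaussian posterior. Its covariance has trace
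$$V(\Omega/b,S)\ge V(\Omega,S)/b\ge R_{\rm lin}(n)/b .$$
Apply (5) conditionally and then use the convexity of $H$:
$$uR\ \ge\ \mathbb E\big[\|\hat a-\bar T\xi\|^2\mathbf 1_{\mathcal A}\big]\ \ge\ H(u)\,R_{\rm lin}(n)/b .$$

For $b=3$, Markov's inequality gives $u\ge2/3$. Hence $R\ge(2\pi/81)R_{\rm lin}(n)\ge R_{\rm lin}(n)/13$.

If $\|\Omega\|\le\rho$, Chebyshev's inequality gives $u\ge1-2\rho/(b-1)^2$. Taking $b=1+\rho^{1/3}$ proves the last claim. ∎

## Appendix B. Proofs for Section 3

### B.1 Determinantal Sampling Simulates Additive Noise

The next lemma compares $n$ exact observations with noisy observations of all coordinates. Versions with random sample size appear in [7, 24]. For fixed size, we combine the volume-sampling formulas of [22, 23] with a case of Darroch's theorem [25]. We include the proofs of both.

**Lemma B.1.** Let $(a,y)$ be jointly Gaussian and centered, with $y\in\mathbb R^N$ and $\operatorname{Cov}(y)=K\succ0$. Let $D=\operatorname{diag}(t)\succ0$ and $L=D^{1/2}KD^{1/2}$. Suppose $n<N$ and $\operatorname{tr}L(I+L)^{-1}\le n-1$. Draw an $n$-set $S$ with probability proportional to $\det L_{S,S}$. Then, for every $\bar M$ with columns $m_i$,
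$$\mathbb E_S\operatorname{tr}\operatorname{Cov}(a\mid y_S)\le\mathbb E\|a-\bar My\|^2+\sum_i\|m_i\|^2/t_i .$$

*Proof.* In this proof, $e_j$ is the $j$-th elementary symmetric polynomial, and $x_{-i}$ is $x$ without its $i$-th entry.

**Step 1.** Let $x$ have at least $n$ entries, all positive, with $\sum_ix_i/(1+x_i)\le n-1$. We claim that $\rho:=e_n(x)/e_{n-1}(x)\le1$.

Put $\rho_i=e_{n-1}(x_{-i})/e_{n-2}(x_{-i})$. Newton's inequality gives $e_n(x_{-i})\le\rho_i\,e_{n-1}(x_{-i})$. Therefore
$$e_n(x)=e_n(x_{-i})+x_i\,e_{n-1}(x_{-i})\le\rho_i\,e_{n-1}(x),$$
so $\rho\le\rho_i$. By Euler's identity,
$$n-1=\sum_i\frac{x_i\,e_{n-2}(x_{-i})}{e_{n-1}(x)}=\sum_i\frac{x_i}{x_i+\rho_i}\le\sum_i\frac{x_i}{x_i+\rho}.$$
If $\rho>1$, the right side is less than $n-1$. This proves the claim.

**Step 2.** Write $L=W\Lambda W^\top$ with $W$ orthogonal and $\Lambda=\operatorname{diag}(\lambda)$, and put $X=W\Lambda^{1/2}$. Let $\Pi_S$ project onto the span of the rows of $X$ indexed by $S$.

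For a vector $u$, the Gram determinant of those rows together with $u$ equals $\det(L_{S,S})\,u^\top(I-\Pi_S)u$. Summing over $S$ gives
$$e_{n+1}(\Lambda+uu^\top)-e_{n+1}(\Lambda)=\sum_ju_j^2\,e_n(\lambda_{-j}),$$
where $e_{n+1}$ of a matrix refers to its eigenvalues. So $\mathbb E(I-\Pi_S)$ is diagonal, with entries
$$\frac{e_n(\lambda_{-j})}{e_n(\lambda_{-j})+\lambda_j\,e_{n-1}(\lambda_{-j})}\le\frac1{1+\lambda_j}.$$
The inequality is Step 1 applied to $\lambda_{-j}$. Since $\operatorname{Cov}(D^{1/2}y\mid y_S)=X(I-\Pi_S)X^\top$, we obtain
$$\mathbb E_S\operatorname{Cov}(y\mid y_S)\preceq(K^{-1}+D)^{-1}=\operatorname{Cov}(y\mid y+z'),$$
where $z'\sim\mathcal N(0,D^{-1})$ is independent of $(a,y)$.

**Step 3.** Write $a=M_0y+a_0$ with $a_0$ independent of $y$. Step 2 gives
$$\mathbb E_S\operatorname{tr}\operatorname{Cov}(a\mid y_S)\le\operatorname{tr}\operatorname{Cov}(a\mid y+z')\le\mathbb E\|a-\bar M(y+z')\|^2 .$$
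Expanding the square finishes the proof. ∎

**Lemma B.2.** Let $(\bar M,w)$ be as in (1), with $0<w_i<1$, and put $E=\bar T-\bar MA$ and $Q=\operatorname{diag}(q)$. Let $A_1$ satisfy
$$\operatorname{rank}(A-A_1)+\sum_iw_i\le n-1 .$$
For a positive definite $\Omega\in\mathcal P$, define $K,B,t$ as in step 3(b), assuming all $B_{ii}>0$. Then a single draw in step 3(c) satisfies
$$\mathbb E_SV(\Omega,S)\le\langle\Omega,\ E^\top E+A_1^\top QA_1\rangle+v .$$

*Proof.* Under the prior $\mathcal N(0,\Omega)$,
$$\mathbb E\|\bar T\xi-\bar My\|^2=\langle\Omega,E^\top E\rangle+\sigma^2\sum_iw_iq_i .\tag{6}$$
This settles the case of at most $n$ examples.

Otherwise, let $\ell=\operatorname{rank}(A-A_1)$. We have $K\succ0$, since $\sigma+\tau>0$. The matrices $L=D^{1/2}KD^{1/2}$ and $L_1=D^{1/2}BD^{1/2}$ are the Gram matrices of the rows of
$$D^{1/2}[A\Omega^{1/2},\ \sigma I]\quad\text{and}\quad D^{1/2}[A_1\Omega^{1/2},\ \sigma I].$$
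These two differ by a matrix of rank at most $\ell$, so $\lambda_{j+\ell}(L)\le\lambda_j(L_1)$.

The function $\varphi(x)=x/(1+x)$ is increasing, concave and at most one. The eigenvalues of $L_1$ majorize its diagonal. Hence
$$\operatorname{tr}\varphi(L)\le\ell+\operatorname{tr}\varphi(L_1)\le\ell+\sum_i\varphi(t_iB_{ii})=\ell+\sum_iw_i\le n-1 .$$
So Lemma B.1 applies. Its last term is
$$\sum_i(1-w_i)\,q_iB_{ii}\le\langle\Omega,A_1^\top QA_1\rangle+\sigma^2\sum_i(1-w_i)\,q_i .$$
Adding (6) gives the claim. ∎

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.*

**Bounding $U$.** Let $F=\beta+v$ be the objective value after step 1, so that $F\le\Phi(n-k-1)/(1-\epsilon)$. The vector $q/F$ is feasible in the definition of $\eta_k$. Therefore
$$\|A_1^\top QA_1\|=\|Q^{1/2}A_1A_1^\top Q^{1/2}\|\le\eta_kF+\tau^2\max_iq_i .\tag{7}$$
The last term is at most $\beta$, and it vanishes when $\delta=0$. Thus $U\le(1+\eta_k+\mathbf 1_{\{\delta>0\}})F$.

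**From priors to the worst case.** By Lemma B.2, each draw has expected Bayes risk at most $U$. By Markov's inequality, step 3(c) needs $O(1/\epsilon)$ draws in expectation. Each draw is volume sampling, which takes polynomial time [22].

We now use matrix multiplicative weights [26]. Put $\mathcal E_j=\mathcal E(M_j)\succeq0$. Since $\langle\Omega_j,\mathcal E_j\rangle\le(1+\epsilon)U$,
$$\langle\Omega'_j,\mathcal E_j\rangle\le\frac{1+\epsilon}{1-\epsilon}\,U,\qquad h\|\mathcal E_j\|\le\frac{hd(1+\epsilon)U}{\epsilon}\le\epsilon .$$
Hence $e^{h\mathcal E_j}\preceq I+(1+\epsilon)h\mathcal E_j$. By the Golden–Thompson inequality,
$$\operatorname{tr}e^{h\sum_{l\le j}\mathcal E_l}\le\big(1+(1+\epsilon)h\langle\Omega_j',\mathcal E_j\rangle\big)\operatorname{tr}e^{h\sum_{l<j}\mathcal E_l}.$$
Iterating and taking logarithms gives
$$\Big\|\frac1J\sum_j\mathcal E_j\Big\|\le\frac{\log d}{hJ}+\frac{(1+\epsilon)^2}{1-\epsilon}\,U=(1+O(\epsilon))\,U .$$
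The left side is the risk of DMS. Together with (2), this proves (a).

**The variant.** Replace $T$ by its rank-$k$ truncated SVD $T_k$. This does not increase $\Phi$, because we can project the columns of $\bar M$ onto the range of $T_k$. For estimates in that range, the risk for $T$ exceeds the risk for $T_k$ by at most $s_{k+1}(T)^2$.

Run step 1 for $T_k$ with $\nu=n-2k-1$, and project $\bar M$ as above. Then $E$ has rank at most $k$. Let $\Pi$ project onto its row space, and replace $A_1$ by $A_1(I-\Pi)$. Now $\operatorname{rank}(A-A_1)\le2k$, and (7) gives
$$E^\top E+A_1^\top QA_1\preceq\beta\,\Pi+(\beta+\eta_kF)(I-\Pi).$$
So $U\le(1+\eta_k)F$, and the rest of the proof is unchanged.

If $\sigma=0$, some $B_{ii}$ may now vanish. In that case add $\epsilon U/(1+\sum_lq_l)$ to each $B_{ii}$ when defining $t_i$. This preserves the bound on $\operatorname{tr}\varphi(L)$ and adds at most $\epsilon U$ in Lemma B.2, so we run step 3 with $(1+\epsilon)U$ in place of $U$. ∎

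*Proof of Corollary 3.2.* Use (4) and Theorem 2.1 throughout. For the general claim, take $k+1=\lfloor n/2\rfloor$ in Theorem 3.1(a). For condition 1, take $k=\lfloor\kappa/\epsilon\rfloor$.

For condition 2, let $P$ project onto the top $\bar r$ eigenvectors of $\Sigma$. Then $\|G(I-P)\|_F^2\le\operatorname{tr}\Sigma$, so $\kappa_P\le\operatorname{tr}(\Sigma)/\sigma^2$. Take $k=\bar r+\lfloor\operatorname{tr}(\Sigma)/(\sigma^2\epsilon)\rfloor$.

For condition 3, use Theorem 3.1(b). We may assume $\lambda_{k+1}(\Sigma)>0$, since otherwise both error terms vanish. Then $\delta>0$ and $\eta_k\le\epsilon$. Let $\theta$ be a top unit eigenvector of $\Sigma$. The vector $\xi=(\theta,-G\theta/\tau)$ satisfies $A\xi=0$. Testing $\bar T-\bar MA$ on it gives $1/\Phi(n)\le1/\lambda_1(\Sigma)+1/\delta^2$. Hence $s_{k+1}(T)^2=\lambda_{k+1}(\Sigma)\le2\epsilon\,\Phi(n)$. ∎

### B.3 Proof of Theorem 3.3

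Fix a linear procedure $M$, and put $R=R(M)$ and $v_M=\sigma^2\mathbb E\|M\|_F^2$. View $\xi\mapsto(\bar T-MA)\xi$ as an operator into square-integrable random vectors. Computing its norm through the adjoint gives
$$R=v_M+\sup_u\big(\|x_u\|^2+\tau^2\|c_u\|^2\big),\qquad c_u=\mathbb E[M^\top u],\qquad x_u=T^\top\mathbb Eu-G^\top c_u .$$
Here $u$ ranges over random vectors with $\mathbb E\|u\|^2\le1$. The same formula with $\Gamma^\top x_u$ in place of $x_u$ gives $\widetilde R(M)$.

Cauchy–Schwarz gives $\sigma^2\|c_u\|^2\le v_M$. As $M$ has at most $n$ nonzero columns, it also gives $\sigma^2\|c_u\|_1^2\le n\,v_M$. Moreover $R\ge\Phi(n)$. So $x_u/\sqrt R$ lies in the set
$$\mathcal X=\Big\{x=T^\top a-G^\top c:\ \|x\|\le1,\ \ \|a\|^2\le\tfrac1{\Phi(n)},\ \ (\sigma^2+\tau^2)\|c\|^2\le1,\ \ \sigma^2\|c\|_1^2\le n\Big\},$$
which does not depend on $M$.

Let $\zeta$ be a standard Gaussian vector. Splitting $x=Px+(I-P)x$ gives
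$$\mathbb E\sup_{x\in\mathcal X}|\zeta^\top x|\le\sqrt{\operatorname{rank}P}+\frac{\|T(I-P)\|_F}{\sqrt{\Phi(n)}}+\min\Big\{\frac{\|G(I-P)\|_F}{\sqrt{\sigma^2+\tau^2}},\ \sqrt{2n\kappa_P\log(2N)}\Big\}.$$
The matrix deviation inequality [27, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in\mathcal X}\big|\,\|\Gamma^\top x\|-\|x\|\,\big|\lesssim m^{-1/2}\ \mathbb E\sup_{x\in\mathcal X}|\zeta^\top x| .$$
By Markov's inequality, the supremum on the left is at most $\epsilon$ with probability at least $0.9$. On that event, the triangle inequality gives $|\widetilde R(M)^{1/2}-R^{1/2}|\le\epsilon R^{1/2}$ for every $M$.

For the last claim, let $P$ project onto the top $\bar r$ eigenvectors of $\Sigma$. Then $\|G(I-P)\|_F^2\le\operatorname{tr}\Sigma$ and $\|T(I-P)\|_F^2\le\operatorname{tr}(\Sigma)/N$.

At an optimum of (1) we have $\sigma^2\|\bar M\|^2\le v$. Writing $\lambda_1=\lambda_1(\Sigma)$, the triangle inequality gives $\sqrt{\lambda_1}\le\sqrt\beta+\sqrt{vN\lambda_1}/\sigma$. Hence $1/\Phi(n)\le1/\lambda_1+N/\sigma^2$. Since $\operatorname{tr}\Sigma\le N\lambda_1$, we conclude that $\|T(I-P)\|_F^2/\Phi(n)\le1+\operatorname{tr}(\Sigma)/\sigma^2$. ∎

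### B.4 Proof of Remark 3.2

Work on the sketched instance, and replace $T$ by an $m\times m$ matrix with the same $T^\top T$. Since $f(0,w)=0$, every maximizer of (3) lies in the ball $\|Y\|_F\le2\|T\|$. On this ball, $f(\cdot,w)$ is concave and $O((m+\kappa n)\|T\|)$-Lipschitz.

Run projected online gradient ascent on $Y$ for $J_0$ steps. At step $j$, let $w^{(j)}$ be the indicator of the $\nu$ largest scores $\|Y_j^\top g_i\|$. Then $f(Y_j,w^{(j)})\le\Phi(\nu)$. The average regret is $O(\text{diameter}\times\text{Lipschitz constant}/\sqrt{J_0})$ by [28]. So the average $\bar w$ of the $w^{(j)}$ satisfies
$$\max_Yf(Y,\bar w)\le\Phi(\nu)+O\big(\|T\|^2(m+\kappa n)/\sqrt{J_0}\big).$$

A rank-one $Y$ shows that $\Phi(\nu)\ge\|T\|^2/(1+\kappa n)$. So $J_0=\operatorname{poly}(m,n,\kappa,1/\epsilon)$ steps give relative error $\epsilon$. Each step costs $O(Nm^2+m^3)$. The support of $\bar w$ has size at most $nJ_0$, and the rest of DMS runs on that support. ∎

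### B.5 Proof of Theorem 3.4

Appendix A applies with blocks in place of columns. For the upper bound, solve (1) with $\nu=(1-2\epsilon)n$, let $F=\beta+v$, and discard examples with $w_i=0$. By the multiplicative weights argument in Appendix B.2, it suffices to do the following for each $\Omega\in\mathcal P$: sample at most $n$ examples with expected Bayes risk at most $(1+O(\epsilon))F$.

Let $Q$ be block diagonal with blocks $(1/w_i-1)\bar M_i^\top\bar M_i$, and let $k=\lceil\kappa/\epsilon\rceil$. Since $\operatorname{tr}(G^\top QG)\le\kappa\sigma^2\operatorname{tr}Q$, we have $\lambda_{k+1}(G^\top QG)\le\epsilon\sigma^2\operatorname{tr}Q$. The covariance $C$ of $Q^{1/2}y$ is the Gram matrix of the rows of $[Q^{1/2}G\Omega^{1/2},\ \sigma Q^{1/2}]$. Removing the top $k$ singular components of $Q^{1/2}G$ shows that
$$\sum_{j>k}\lambda_j(C)\le(1+\epsilon)\,\sigma^2\operatorname{tr}Q .$$

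By [22], volume sampling of $n_1\ge k$ coordinates leaves a conditional covariance of expected trace at most $\frac{n_1+1}{n_1+1-k}\sum_{j>k}\lambda_j(C)$. If $\operatorname{rank}C\le n_1$, a spanning set leaves trace zero. Take $n_1=\lceil k/\epsilon\rceil\le\epsilon n$. Let $S_1$ be the examples containing the sampled coordinates, and put $\tilde y=\mathbb E[y\mid y_{S_1}]$.

Next include each $i$ in $S_2$ independently with probability $w_i$. Use the regression estimator of survey sampling [29],
$$\hat a=\bar M\tilde y+\sum_{i\in S_2}\bar M_i(y_i-\tilde y_i)/w_i .$$
Over the draw of $S_2$, it has mean $\bar My$ and total variance $\|Q^{1/2}(y-\tilde y)\|^2$. Its expected risk under the prior is therefore at most
$$\beta+\sigma^2\|\bar M\|_F^2+\frac{1+\epsilon}{1-\epsilon}\,\sigma^2\operatorname{tr}Q\ \le\ \frac{1+\epsilon}{1-\epsilon}\,F .$$
By Chebyshev's inequality, $|S_2|\le(1-\epsilon)n$ with probability at least $1-1/(\epsilon^2n)\ge1-\epsilon$. Conditioning on this event enforces the budget and costs a factor at most $1/(1-\epsilon)$. ∎

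## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 4.1

Since $\kappa\le1$, Theorems 2.1 and 3.1 give $R^*(n)\asymp\Phi(n)$. Take $T=\Sigma^{1/2}$, write $\lambda_j=\lambda_j(\Sigma)$, and let $P_k$ project onto the top $k$ eigenvectors.

**The two bounds.** The choice $w_i=n/N$ and $\bar M=T(GP_k)^\dagger$ gives $\Phi(n)\le\lambda_{k+1}+k/n$. Take $k\asymp n^{1/(\gamma+1)}$.

For the lower bound, optimize (3) over multiples of $Y=P_k$. This gives
$$\Phi(n)\ge\frac{\big(\sum_{j\le k}\sqrt{\lambda_j}\big)^2}{k^2+n}.$$
For $k=\lfloor\sqrt n\rfloor$, the right side has order $\psi_\gamma(n)$.

**Claims 1 and 2.** Optimizing (3) over multiples of $Y=(\Sigma_k^\dagger)^{1/2}$ gives
$$\max_Yf(Y,w)\ge\frac{k^2}{k^2/\lambda_k+\sum_iw_i\,g_i^\top\Sigma_k^\dagger g_i}.$$
Under uniform sampling, the relaxation in Appendix A has $w_i\le n/N$, so the sum is at most $nk$. Under the hypothesis of claim 2, the sum is $O(nk)$ for every $w$. In both cases, $k\asymp n^{1/(\gamma+1)}$ gives the stated bound.

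**Claim 3.** Let a fraction $\lambda_j$ of the pool equal $e_j$, with at least $n$ copies for each $j\le k=\lfloor\sqrt n\rfloor$. Spread total weight $n_j=n\sqrt{\lambda_j}/\sum_{l\le k}\sqrt{\lambda_l}$ evenly over the copies of $e_j$. Let row $j$ of $\bar M$ average those copies and multiply by $\sqrt{\lambda_j}$. Then $\beta=\lambda_{k+1}$ and $v=(\sum_{j\le k}\sqrt{\lambda_j})^2/n$. Both are $O(\psi_\gamma(n))$. ∎

### C.2 Proof of Theorem 4.2

Petrank [30] proved that the following problem is NP-hard for some $c_0>0$. Given triples on $3n$ elements, distinguish

- **YES:** some $n$ triples are pairwise disjoint, from
- **NO:** at most $(1-c_0)n$ triples are pairwise disjoint.

Suppose $s\le n$ triples leave $u$ elements uncovered. Deleting at most $3s-(3n-u)$ of them makes the rest disjoint, and at least $n-u$ remain. So in the NO case, $u\ge c_0n$.

**The instance.** Let the rows of $G_0$ be the indicators of the triples, so $r=3n$. Set $\sigma^2=3/\kappa$ and $\alpha=1/(2n\kappa)$. Form $G$ by appending $N_1$ copies of the row $\alpha\mathbf 1^\top$. Choose $N_1$ to be a polynomially bounded perfect square with $\|G_0\|^2/(\alpha^2N_1)\le n/\kappa$.

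Let $T$ consist of the row $\mathbf 1^\top$ followed by $G_0/(\alpha\sqrt{N_1})$. Then $T^\top T$ is a multiple of $\Sigma$, and the signal-to-noise ratio is $\kappa$.

**YES case.** Estimate the first coordinate of $T\theta$ by summing the labels of $n$ disjoint triples, and the other coordinates by zero. This fixed coreset has risk at most $n/\kappa+\sigma^2n=4n/\kappa$.

**NO case.** Let $x^\top$ be the first row of any $M$ with at most $n$ nonzero columns. The appended rows contribute a vector of norm at most $\alpha\sqrt{3n}\,\|x\|_1\le\sigma\|x\|$ to $G^\top x$. Hence $\|\mathbf 1-G^\top x\|\ge\sqrt{c_0n}-\sigma\|x\|$, and
$$\|\mathbf 1-G^\top x\|^2+\sigma^2\|x\|^2\ge c_0n/2 .$$
So every fixed coreset has risk at least $c_0n/2$. For a random $M$, the norm of $\mathbb E\mathcal E(M)$ is at least its trace divided by $3n$, so $R(M)\ge c_0/6$.

The two gaps are $c_0\kappa/8$ and $c_0\kappa/(24n)$. Taking $c=c_0/25$ proves the theorem. ∎
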